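# A Short Convergence Proof for Latent Guided Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Guided Sampling searches for low-cost solutions of a Combinatorial Optimization problem by running a Markov chain in a latent space while the decoder is being updated. Surendran, Fermanian and Le Corff proved that the resulting time-inhomogeneous chain converges in total variation. Their proof combines a coupling, a drift condition and an estimate on the moving target. We prove their theorem by propagating one lower bound on the law of the chain. The argument consists of two pointwise inequalities and an induction, and it quotes no result on Markov chains. It also shows that convergence needs no condition on the step sizes. For a bounded score, it removes a logarithmic factor from the rate.

## 1. Introduction

Neural methods for Combinatorial Optimization learn a distribution over feasible solutions and then search within it at test time. Latent Guided Sampling (LGS), due to Surendran et al. (2025), carries out this search by Markov Chain Monte Carlo (MCMC) and adjusts the decoder parameter $\theta$ by Stochastic Approximation along the way. The kernel $P_\theta$ and its target $\pi_\theta$ therefore change at every step. The main result of that paper, Theorem 5.3, bounds the distance between $\mu P_{\theta_1}\cdots P_{\theta_m}$ and the limiting target $\pi_{\theta_\infty}$.

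The usual way to prove such a bound is to compare two chains. We follow instead a single measure that lies below the law of the chain. When the parameters are close to $\theta_\infty$, all the decoders dominate one slightly damped copy of the limiting decoder. Damp the limiting target in the same way, and call the result $f$. One step of the chain keeps almost all of $f$ in place, and turns a fixed fraction of any other mass into a multiple of $f$. The law of the chain thus soon dominates nearly all of $f$, and $f$ is nearly all of the target.

This gives three results.

- We prove the main theorem of Surendran et al. (2025), with a pointwise lower bound that implies their total variation bound (Theorem 4.3). Appendices A.1 and B.1 contain the entire proof.
- The same one-step inequality gives their theorem for fixed $\theta$ (Theorem 4.2). For a bounded score, it improves their rate $\mathcal O(m^{-\gamma}\log m+a_m)$ to $\mathcal O(m^{-\gamma}+a_m)$ (Proposition 4.4).
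- For completeness, Appendix C gives a short proof, by classical means, of the abstract theorem in their appendix. The other results do not depend on it.

## 2. Related Work

**Time-inhomogeneous and adaptive chains.** The only earlier proof of the theorem that we know is in Appendices C and D of Surendran et al. (2025). It checks reversibility and a minorization, builds a coupled chain in the manner of Douc et al. (2004), and obtains a mixing bound from a drift condition and Hölder's inequality. It then follows the targets $\pi_{\theta_j}$ through a Lipschitz estimate. General convergence criteria for adaptive chains with a moving target are given by Fort et al. (2011).

**Perturbation bounds.** The shortest alternative offered by known methods is a comparison with the limiting kernel. This approach rests on the contraction coefficient of Dobrushin (1956); see Huang et al. (1976), Mitrophanov (2005), and Rudolf and Schweizer (2018). The closest instance is the proof of Theorem 3 in Atchadé and Wang (2015), where, as here, the acceptance probability does not depend on the adapted parameter. The approach has four ingredients: invariance of the target, contraction in norm, a bound on the distance between kernels, and a telescoping sum. Our proof avoids the last three. It uses a minorization directly, and the detailed balance computation, carried out with an inequality, already accounts for the change of parameter.

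**Pointwise bounds.** Proving convergence through lower bounds is an old idea. It goes back to Doeblin, and it underlies the lower functions of Lasota and Yorke (1982) and the separation distance of Aldous and Diaconis (1987). The minorization of a Metropolis–Hastings kernel by its own target is taken from Mengersen and Tweedie (1996). Holden et al. (2009) use it for adaptive samplers with a fixed target. Entrywise comparisons of finite transition matrices appear in Thiede et al. (2015). What we add is the damped target, which provides one lower bound for a whole family of kernels with different invariant laws.

## 3. Notation and Background

### 3.1 Notation

For measures $\nu$ and $\xi$, we write $\nu\ge\xi$ when $\nu(A)\ge\xi(A)$ for every measurable set $A$. Markov kernels preserve this order. We identify a density with the measure it defines, and write $\nu(h)=\int h\,\mathrm d\nu$. For probability measures,
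$$\|\nu-\pi\|_{\mathrm{TV}}=\sup_A|\pi(A)-\nu(A)|=\sup_A\{\pi(A)-\nu(A)\},$$
where the second equality follows by taking complements.

### 3.2 Problem Setting

The problem instance is fixed and left out of the notation. Its feasible solutions form a finite set $\mathsf Y$, with cost $C:\mathsf Y\to\mathbb R$. The latent space $\mathsf Z\subset\mathbb R^{d_z}$ is compact, with volume $|\mathsf Z|>0$. Points of $\mathsf W=\mathsf Z\times\mathsf Y$ are written $w=(z,y)$ and $w'=(z',y')$, and $\mathrm dw$ is the product of Lebesgue and counting measure. The parameter set $\Theta$ is a Euclidean space or a convex subset of one.

### 3.3 Latent Guided Sampling

The model consists of an encoder density $p_\phi(z)$ and a decoder $p_\theta(w):=p_\theta(y\mid z)$, so that
$$\sum_{y\in\mathsf Y}p_\theta(z,y)=1\qquad\text{for all }z\text{ and }\theta. \tag{1}$$
For a fixed $\lambda$, the target density is
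$$\pi_\theta=\frac{g\,p_\theta}{\int g\,p_\theta\,\mathrm dw},\qquad g(w)=p_\phi(z)\,e^{-\lambda C(y)}.$$

From the state $w$, the sampler draws $z'\sim q(\cdot\mid z)$ and $y'\sim p_\theta(\cdot\mid z')$. It moves to $w'$ with probability $1\wedge g(w')/g(w)$, and rejects any proposal outside $\mathsf Z$. With
$$k(w,w')=q(z'\mid z)\Big(1\wedge\frac{g(w')}{g(w)}\Big),$$
its kernel is
$$P_\theta(w,\mathrm dw')=k(w,w')\,p_\theta(w')\,\mathrm dw'+\Big(1-\int k(w,v)\,p_\theta(v)\,\mathrm dv\Big)\delta_w(\mathrm dw'). \tag{2}$$

The parameter is updated with step sizes $\gamma_m>0$:
$$\theta_{m+1}=\theta_m-\gamma_{m+1}H_m,\qquad H_m=\frac1K\sum_{i=1}^K\big(C(y^i)-\bar C\big)\nabla_\theta\log p_{\theta_m}(w^i). \tag{3}$$
Here $w^1,\dots,w^K$ are the current particles and $\bar C$ is their mean cost.

As in the original theorem, we study the random probability measure
$$\mu_m=\mu P_{\theta_1}\cdots P_{\theta_m},$$
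where $\mu_0=\mu$ is any probability measure on $\mathsf W$. The particles enter only through the sequence $(\theta_m)$, so their number and joint law are unrestricted.

## 4. Theoretical Results

### 4.1 Convergence Analysis for Fixed $\theta$

The four assumptions below are those of Surendran et al. (2025), in the same order.

**Assumption 1.** $C$ is bounded, and $p_\phi$ and all the $p_\theta$ are positive.

**Assumption 2.** $q(z'\mid z)=q(z\mid z')>0$ for all $z,z'\in\mathsf Z$.

The original proof passes from positivity on the compact set $\mathsf Z$ to uniform bounds (Appendix C.2 there), and so treats $p_\phi$ and $q$ as continuous. We read the assumptions in the same way, and use only that these two densities are bounded away from $0$ and $\infty$. The upper bound on $q$ is needed only when the function $L$ of Assumption 3 is unbounded.

Fix $\varepsilon\in(0,1)$ with
$$\varepsilon\le|\mathsf Z|\,\inf q\;\frac{\inf g}{\sup g},\qquad\text{and set}\quad\rho=1-\varepsilon. \tag{4}$$
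These constants do not depend on $\theta$.

**Proposition 4.1.** *Suppose Assumptions 1 and 2 are satisfied. Let $\theta,\theta_\star\in\Theta$, and let $u:\mathsf W\to[0,1]$ be a measurable function such that $p_\theta\ge u\,p_{\theta_\star}$. Put*
$$\eta=\sup_{z\in\mathsf Z}\int q(z'\mid z)\,p_{\theta_\star}(w')\,\big(1-u(w')\big)\,\mathrm dw'. \tag{5}$$
*Then, for every probability measure $\nu$ on $\mathsf W$ and every $s\ge0$,*
$$\nu\ge(1-s)\,u\pi_{\theta_\star}\quad\Longrightarrow\quad\nu P_\theta\ge(1-\rho s-\eta)\,u\pi_{\theta_\star}.$$

In words, one step multiplies the missing fraction $s$ by $\rho$ and adds $\eta$, the largest proposal mass removed by the damping. The case $u=1$ gives Theorem 5.2 of Surendran et al. (2025), with explicit constants.

**Theorem 4.2.** *Under Assumptions 1 and 2, $\pi_\theta$ is the only invariant probability measure of $P_\theta$, and for all $\mu$, $\theta$ and $m$,*
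$$\|\mu P_\theta^m-\pi_\theta\|_{\mathrm{TV}}\le\rho^m,\qquad\|\mu P_\theta^m-\pi_\theta\|_{\mathrm L_2}\le\rho^m\|\mu-\pi_\theta\|_{\mathrm L_2},$$
*where $\|\xi\|_{\mathrm L_2}=\sup\{\xi(h):h\text{ bounded},\ \pi_\theta(h^2)\le1\}$.*

### 4.2 Convergence Analysis for Adaptive $\theta$

**Assumption 3.** Some measurable $L:\mathsf W\to[0,\infty)$ satisfies $\|\nabla_\theta\log p_\theta(w)\|\le L(w)$ for all $\theta$ and $w$.

We do not require $L$ to be bounded or integrable. Integrating along a segment gives the damping factor that we need:
$$p_\theta\ge e^{-\|\theta-\theta_\star\|L}\,p_{\theta_\star}\qquad\text{for all }\theta,\theta_\star\in\Theta. \tag{6}$$

**Assumption 4.** For some $\theta_\infty\in\Theta$ and some positive numbers $a_m\to0$, the distances $D_m=\|\theta_m-\theta_\infty\|$ satisfy $(\mathbb E D_m^2)^{1/2}=\mathcal O(a_m)$.

**Theorem 4.3.** *Suppose Assumptions 1–4 are satisfied, and let*
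$$e_m=\sup_\mu\,\mathbb E\big\|\mu P_{\theta_1}\cdots P_{\theta_m}-\pi_{\theta_\infty}\big\|_{\mathrm{TV}}.$$

*(i) Whatever the step sizes, $e_m\to0$. There are integers $1\le b_m\le m$, tending to infinity, such that*
$$e_m=\mathcal O\big(\rho^{b_m}+R_m\big),\qquad R_m=\sum_{j=m-b_m}^{m-1}\gamma_{j+1}+a_m. \tag{7}$$
*If $\gamma_m\to0$, they can be chosen so that $b_m^{-1}+b_m/m+b_m\gamma_m\to0$.*

*(ii) If $\pi_{\theta_\infty}(L)$ and $\sup_m\mathbb E\|H_m\|$ are finite, and in particular if $L$ is bounded, then (7) holds for every sequence of integers $1\le b_m\le m$.*

Part (i) contains Theorem 5.3 of Surendran et al. (2025) as it is stated, and frees the limit from any condition on $b_m$ and $\gamma_m$. That statement asks only for some sequence $(b_m)$, but the original proof and discussion use the bound for arbitrary sequences. To do so, they take $L$ to provide a finite Lipschitz constant for $\theta\mapsto\pi_\theta$ and a finite bound on $\mathbb E\|H_m\|$ (Appendix D.1.3 there). Part (ii) is this stronger form, with the finiteness made explicit.

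The proof gives a lower bound on $\mu_m$ itself; see (12). Unlike a total variation bound, it remains informative for a single solution of very small probability. When $L$ is bounded, the window $b_m$ can be removed.

**Proposition 4.4.** *Suppose Assumptions 1–4 are satisfied and $\ell=\sup L<\infty$. Then*
$$\mu_m\ge\Big(1-\rho^m-2\ell\sum_{j=1}^m\rho^{m-j}D_j\Big)\pi_{\theta_\infty}. \tag{8}$$
*If $\gamma_m=m^{-\gamma}$ with $\gamma>0$, then $e_m=\mathcal O(m^{-\gamma}+a_m)$.*

## 5. Conclusion

The convergence of LGS follows from two inequalities for the damped target $f$, namely $P_\theta(w,\cdot)\ge\varepsilon f$ and $fP_\theta\ge(1-\eta)f$. As in the original analysis, $\varepsilon$ can be extremely small, and the convergence of the parameters is assumed. The theorem concerns products of the kernels (2). We make no claim about the joint kernel of particles whose proposals depend on one another, since simultaneous updates of that kind need not preserve the product target (Sprungk et al., 2023).

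## A. Convergence Analysis for Fixed $\theta$

### A.1 Proof of Proposition 4.1

Write $p=p_{\theta_\star}$, $\pi=\pi_{\theta_\star}$ and $f=u\pi$.

**Every state feeds $f$.** By (1), $\int gp\,\mathrm dw\ge|\mathsf Z|\inf g$. Hence, by (4),
$$\varepsilon\,\pi(w')\le\inf q\;\frac{g(w')}{\sup g}\,p(w')\le k(w,w')\,p(w'). \tag{9}$$
Multiplying by $u(w')$ and using $up\le p_\theta$ gives
$$P_\theta(w,\cdot)\ge\varepsilon f\qquad\text{for all }w. \tag{10}$$

**Almost all of $f$ stays in place.** The function $g(w)k(w,w')=q(z'\mid z)\big(g(w)\wedge g(w')\big)$ is symmetric, and $f$ is proportional to $g\,up$. Therefore
$$f(w')\,k(w',w)\,p_\theta(w)\ \ge\ f(w')\,k(w',w)\,(up)(w)\ =\ f(w)\,k(w,w')\,(up)(w').$$
Integrate over $w'$ and add the rejection term of (2). The density of $fP_\theta$ then satisfies
$$(fP_\theta)(w)\ge f(w)\Big(1-\int k(w,w')\,(p_\theta-up)(w')\,\mathrm dw'\Big).$$
Since $p_\theta-up\ge0$, the integral can only increase when $k(w,w')$ is replaced by $q(z'\mid z)$. This factor does not depend on $y'$, so (1) then allows us to replace $p_\theta$ by $p$. The result is at most $\eta$, and so
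$$fP_\theta\ge(1-\eta)f. \tag{11}$$

**Conclusion.** We may assume $s\le1$, because the hypothesis always holds for $s=1$ and the conclusion weakens as $s$ grows. Then $\nu=(1-s)f+\xi$, where $\xi$ is a nonnegative measure of mass at least $s$. Applying (11) to the first term and (10) to the second,
$$\nu P_\theta\ge(1-s)(1-\eta)f+\varepsilon sf\ge(1-\rho s-\eta)f.\qquad\square$$

### A.2 Proof of Theorem 4.2

Take $\theta_\star=\theta$ and $u=1$, so that $\eta=0$. By (11), $\pi_\theta P_\theta\ge\pi_\theta$, and equality holds because both sides have mass one. Starting from $s=1$, Proposition 4.1 gives $\mu P_\theta^m\ge(1-\rho^m)\pi_\theta$. This proves the total variation bound, and hence uniqueness.

By (10), $S(w,\cdot)=\big(P_\theta(w,\cdot)-\varepsilon\pi_\theta\big)/\rho$ is a Markov kernel. It preserves $\pi_\theta$, and $(\mu-\pi_\theta)P_\theta^m=\rho^m(\mu-\pi_\theta)S^m$. The $\mathrm L_2$ bound follows from Jensen's inequality, $\pi_\theta\big((S^mh)^2\big)\le\pi_\theta(h^2)$. $\square$

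## B. Convergence Analysis for Adaptive $\theta$

### B.1 Proof of Theorem 4.3

Take $\theta_\star=\theta_\infty$, and write $p=p_{\theta_\infty}$ and $\pi=\pi_{\theta_\infty}$. Fix integers $1\le b\le m$ and a realization of the parameters. Set
$$t=t_{m,b}=\max_{m-b<j\le m}D_j,\qquad u=e^{-tL},$$
and let $\eta(t)\in[0,1]$ be the corresponding value of (5).

By (6), Proposition 4.1 applies with this same $u$ to each of the last $b$ kernels. Start from $s=1$ at time $m-b$, and iterate $s\mapsto\rho s+\eta(t)$. This gives
$$\mu_m\ge\big(1-\rho^b-\eta(t)/\varepsilon\big)\,e^{-tL}\,\pi. \tag{12}$$
Thus $\pi(A)-\mu_m(A)\le\rho^b+\eta(t)/\varepsilon+\int(1-u)\,\mathrm d\pi$ for every $A$. By (9) and $k\le q$, the last integral is at most $\eta(t)/\varepsilon$. Taking expectations,
$$e_m\le\rho^b+\frac2\varepsilon\,\mathbb E\,\eta(t_{m,b}). \tag{13}$$

**Part (i).** By dominated convergence,
$$\eta(t)\le\sup q\int p\,(1-e^{-tL})\,\mathrm dw\longrightarrow0\qquad\text{as }t\downarrow0.$$
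For fixed $b$, Assumption 4 implies that $t_{m,b}\to0$ in probability. So (13) gives $\limsup_m e_m\le\rho^b$ for every $b$, that is, $e_m\to0$.

Let $b_m$ be the largest integer $b\le\sqrt m$ with $e_m\le\rho^{b-1}$. If $\gamma_m\to0$, require also $b\le1+\gamma_m^{-1/2}$. The value $b=1$ always qualifies, and each fixed $b$ qualifies for large $m$. This sequence therefore has the stated properties.

**Part (ii).** We have $\eta(t)\le\Lambda t$, where
$$\Lambda=\sup_z\int q(z'\mid z)\,p(w')L(w')\,\mathrm dw'.$$
This constant is finite when $\pi(L)$ is, because $q$ and $p/\pi$ are bounded. By (3),
$$t_{m,b_m}\le D_m+\sum_{j=m-b_m}^{m-1}\gamma_{j+1}\|H_j\|.$$
Hence $\mathbb E\,t_{m,b_m}=\mathcal O(R_m)$, and (13) gives (7). If $L$ is bounded, then $\Lambda\le\sup L$ and $\|H_j\|\le(\max C-\min C)\sup L$, so the finiteness conditions hold. $\square$

### B.2 Proof of Proposition 4.4

Write $\pi=\pi_{\theta_\infty}$, and suppose that $\mu_{j-1}\ge(1-s)\pi$ with $s\ge0$. By (6), Proposition 4.1 applies to $P_{\theta_j}$ with the constant $u=e^{-\ell D_j}$, for which $\eta\le1-u\le\ell D_j$. It gives
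$$\mu_j\ge(1-\rho s-\ell D_j)\,u\pi\ge(1-\rho s-2\ell D_j)\,\pi.$$
Induction from $s=1$ proves (8).

With $h=(\max C-\min C)\ell$, we have $D_j\le D_m+h\sum_{i=j+1}^m\gamma_i$. Inserting this in (8) and exchanging the sums,
$$e_m\le\rho^m+\frac{2\ell}{\varepsilon}\Big(\mathbb ED_m+h\sum_{i=1}^m\rho^{m-i}\gamma_i\Big).$$
For $1\le i\le m$, we have $m\le i(1+m-i)$. So when $\gamma_i=i^{-\gamma}$, the last sum is at most $m^{-\gamma}\sum_{n\ge0}\rho^n(1+n)^\gamma=\mathcal O(m^{-\gamma})$. $\square$

## C. Extension to General Kernels

Surendran et al. (2025) derive their main theorem from an abstract one, Theorem D.1, which assumes drift and minorization conditions with a bounded drift function. Boundedness turns these conditions into a minorization over blocks of steps. The classical perturbation argument of Section 2 then applies.

**Theorem C.1.** *On a countably generated measurable space, let $(\pi_\theta)$ be positive probability densities with $\|\nabla_\theta\log\pi_\theta\|\le L$ for a finite measurable function $L$. Let $P_\theta$ be Markov kernels with $\pi_\theta P_\theta=\pi_\theta$. Let $\theta_{m+1}=\theta_m-\gamma_{m+1}H_m$ satisfy Assumption 4, where the $H_m$ are arbitrary random vectors.*

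*Suppose there are a set $\mathcal K$, a probability measure $\nu$ with $\nu(\mathcal K)>0$, a bounded function $V\ge1$, and constants $\varepsilon_0>0$ and $\lambda_0\in[0,1)$ such that, almost surely and for all $j$,*
$$P_{\theta_j}(v,\cdot)\ge\varepsilon_0\nu\quad(v\in\mathcal K),\qquad P_{\theta_j}V(v)\le\lambda_0V(v)\quad(v\notin\mathcal K).$$
*Then, for some $\rho\in(0,1)$, the conclusions of Theorem 4.3(i) hold. If $\pi_{\theta_\infty}(L)$ and $\sup_m\mathbb E\|H_m\|$ are finite, then (7) holds for every sequence of integers $1\le b_m\le m$.*

*Proof.* Fix a realization of the parameters, and write $P_j=P_{\theta_j}$ and $\pi=\pi_{\theta_\infty}$. Run a chain $(X_n)_{n\ge0}$ with consecutive kernels, from any state and any starting time. Let $\tau\ge0$ be the time of its first visit to $\mathcal K$. By induction on $n$, the drift condition gives
$$\mathbb P(\tau>n)\le\mathbb E\big[V(X_n)\mathbf 1_{\tau>n}\big]\le\lambda_0^n\sup V.$$
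Choose $N$ with $\lambda_0^{N-1}\sup V\le1/2$. Given $\tau=i<N$, repeated use of the minorization shows that the law of $X_N$ dominates
$$(\varepsilon_0\nu(\mathcal K))^{N-i-1}\varepsilon_0\,\nu\ \ge\ (\varepsilon_0\nu(\mathcal K))^N\nu.$$

Every product of $N$ consecutive kernels is therefore $c\nu$ plus $1-c$ times a Markov kernel, where $c=(\varepsilon_0\nu(\mathcal K))^N/2\le1/2$. Put $\rho=(1-c)^{1/N}$. A product of $n$ consecutive kernels then multiplies total variation distances by at most $(1-c)^{\lfloor n/N\rfloor}\le2\rho^n$.

Let $t=t_{m,b}$ and $\omega(t)=\int(1-e^{-tL})\,\mathrm d\pi$. For $m-b<j\le m$, we have $\pi_{\theta_j}\ge e^{-tL}\pi$, and hence
$$\|\pi P_j-\pi\|_{\mathrm{TV}}\le2\|\pi-\pi_{\theta_j}\|_{\mathrm{TV}}\le2\omega(t).$$
The identity
$$\mu_m-\pi=(\mu_{m-b}-\pi)P_{m-b+1}\cdots P_m+\sum_{j=m-b+1}^m(\pi P_j-\pi)P_{j+1}\cdots P_m$$
now yields
$$e_m\le2\rho^b+\frac4{1-\rho}\,\mathbb E\,\omega(t_{m,b}).$$
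Up to constants, this is (13) with $\omega$ in place of $\eta$. We have $0\le\omega\le1$, $\omega(t)\to0$ as $t\downarrow0$, and $\omega(t)\le t\,\pi(L)$. The arguments for parts (i) and (ii) in Appendix B.1 therefore complete the proof. $\square$
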